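# A Short Proof of the Safety Guarantees of the Implicit Safe Set Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit safe set algorithm (ISSA) safeguards a planar robot using only queries to a black-box model. Its main guarantee, due to Zhao, Li and Liu, is *forward invariance* of a safe set and *finite time convergence* to it when the sampling time is not negligible. This paper gives a short proof with the same design rule and sampling-time condition. An exact one-step formula replaces the Taylor series estimates, and one distance inequality replaces the final case analysis. As in the original argument, trajectories are assumed to respect the state bounds, and the robot must be able to turn both ways at the rate that the convergence trigger requests.

An example shows that convergence can fail if the trigger may return any control passing its tests. We prove convergence surely when the trigger does not turn at low speed, which is the case the original proof treats. We prove it almost surely when the trigger samples uniformly at random and the black box is continuous on a compact state space. We also give a brief proof of continuous-time invariance for distance exponents $n\ge1$.

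## 1 Introduction

A robot that learns by exploration needs a safeguard that keeps it away from obstacles. Energy function-based methods assign a *safety index* $\phi$ to each state and admit only controls that keep $\phi$ low. ISSA [1, 2] finds such controls by querying a simulator. Zhao, Li and Liu [1] state that it gives forward invariance in continuous time (their Theorem 1). They also state that, with a convergence trigger (CTrigger), it gives forward invariance and finite time convergence in discrete time (their Theorem 2). Their proofs use ten lemmas and four propositions.

The discrete-time theorem raises three questions: 1) why a safe control exists; 2) why $\phi$ becomes nonpositive; and 3) why a nonpositive $\phi$ controls the distance to the obstacles. Our contributions are as follows.

- We write the one-step change of $\phi$ exactly and read the safe controls off the formula (Lemma 1). No higher derivatives or remainder bounds are needed.
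- We deduce convergence of the randomly sampled trigger from the same lemma by compactness, for a continuous black box on a compact state space. For the trigger that does not turn at low speed, a short count gives an explicit bound (Proposition 3).
- We prove that $d_{t+1}\ge\min\{d_{\min},d_t+\gamma\}$, with $\gamma>0$, while $\phi\le0$ (Lemma 2). This gives both invariance of the safe set and convergence to it.

Some conventions that the proofs in [1] use are absent from its theorem statements, and the statements fail without them. We therefore make them explicit. The state bounds are a hypothesis on the trajectory, the trigger's turning rate is available in both directions, the trigger's choice is not adversarial, and $n\ge1$ in continuous time.

Section 2 formulates the problem and Section 3 discusses related work. Sections 4 and 5 treat continuous time. Sections 6 and 7 treat discrete time and contain the main proof. Section 8 shows why the conventions are needed; no proof depends on it.

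## 2 Problem Formulation

**Dynamics.** The state space is $\mathcal X$. The control space $\mathcal U$ is compact and convex with nonempty interior, for example a box. The system is $x_{t+1}=f(x_t,u_t)$ with sampling time $h$, written $dt$ in [1].

There are finitely many obstacles. For each, let $d\ge0$ be its distance from the robot, $v$ the relative speed, and $\alpha$ the angle between the heading and the direction to the obstacle. We omit the obstacle's index when only one is involved. As in [1],

$$\dot d=-v\cos\alpha,\qquad \dot v=a,\qquad \dot\alpha=w. \tag{1}$$

**Assumption 1 (Actuation).** $\mathcal X$ is bounded, and $0\le v\le v_{\max}$ on $\mathcal X$. For each state and obstacle, $u\mapsto(a,w)$ maps $\mathcal U$ onto $W=[a_{\min},a_{\max}]\times[w_{\min},w_{\max}]$, and $0\in W$.

We call the black box *regular* if $\mathcal X$ is compact, $(d,v,\alpha)$ is continuous in $x$, and $(a,w)$ is continuous in $(x,u)$. Regularity is used only to analyze grid and random searches. In its place, [1, Lemma 3] takes for granted that a nonempty set of safe controls contains a cube.

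**Safety Specification.** The safe set is $\mathcal X_S=\{x: d_i\ge d_{\min}\text{ for all }i\}$. For parameters $\sigma,k,n>0$, the safety index is

$$\phi=\max_i\phi_i,\qquad \phi_i=\sigma+d_{\min}^n-d_i^n-k\dot d_i .$$

Put $\mathcal X_S^D=\{x:\phi(x)\le0\}$. The guarantees concern $\mathcal S=\mathcal X_S\cap\mathcal X_S^D$.

**Trajectories.** In [1] the state is postulated never to leave $\mathcal X$. We follow a trajectory for as long as it stays in $\mathcal X$, and all guarantees refer to that part of it. Under the postulate, this is the whole trajectory.

## 3 Related Work

**Safe Set Algorithms.** Safety indices of this form go back to Liu and Tomizuka [3]. Zhao, He and Liu [2] introduced ISSA, and [1] extended it to non-negligible sampling times. We know of no proof of the discrete-time theorem other than that of [1]. We keep three of its ideas and reprove them: the candidate controls (accelerate without turning, or turn away), the termination argument in Proposition 1, and the count in Proposition 3(a).

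Chen, Zhao and Liu [4] prove continuous-time invariance for feasible indices by comparing one derivative at a time. Section 5 combines that argument with a condensed form of the feasibility calculation in [2], and contains no new idea.

**Sampled-Data Safety and Random Search.** Breeden, Garg and Panagou [5] account for motion between samples by adding margins to barrier conditions. Tan, Daş, Ames and Burdick [6] compare barrier values at consecutive samples, also with a margin. Here the margin is fixed by [1], and we control the motion between samples by log-concavity. Proposition 3(b) uses the standard principle that a random search succeeds if each trial improves with probability bounded below; see Solis and Wets [7].

## 4 The Algorithm for Negligible Sampling Time

### 4.1 Safety Index Design Rule

**Assumption 2 (Continuous Time).** 1) The control acts in continuous time: $d,v,\alpha$ are absolutely continuous and satisfy (1) almost everywhere. 2) At each state, at most one obstacle has $\phi_i\ge0$.

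The design rule is

$$\frac{n(\sigma+d_{\min}^n+kv_{\max})^{(n-1)/n}}{k}\le\frac{-a_{\min}}{v_{\max}}. \tag{2}$$

The set of safe controls $\mathcal U_S(x)$ is $\{u:\dot\phi\le0\}$ if $\phi(x)\ge0$, and $\mathcal U$ otherwise. This is how the limit $dt\to0$ is used in [1].

### 4.2 Black-Box Search

The line search AdamBA starts from a control $u$, with a unit direction $z$ and a step $\beta>0$. It tests $u+\beta z$, $u+3\beta z$, $u+7\beta z,\dots$ and fails on leaving $\mathcal U$. At the first change of safety status, it bisects to a fixed tolerance and returns the safe endpoint.

ISSA keeps the nominal control $u^r$ if it is safe. Otherwise it has two phases.

- **Phase 1.** Run AdamBA from $u^r$ in finitely many directions. Return the nearest result, if there is one.
- **Phase 2.** Scan grids with mesh tending to zero until a safe control $u^a$ is found. Run AdamBA from $u^r$ toward $u^a$ with $\beta=\|u^a-u^r\|/4$. If this fails, run it from $u^a$ toward $u^r$ with the same $\beta$.

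## 5 Theoretical Results for Negligible Sampling Time

**Theorem 1 (Forward Invariance).** Let Assumptions 1 and 2 hold, and let (2) hold with $n\ge1$. Then $\mathcal U_S(x)\ne\emptyset$ for every $x\in\mathcal X$, and $\mathcal S$ is forward invariant along every trajectory in $\mathcal X$ driven by ISSA. If moreover the black box is regular, $0$ is interior to $W$, and (2) is strict, then ISSA terminates at every state.

We first treat the search. The argument does not depend on how safe controls are defined, so it also serves in discrete time.

### 5.1 Feasibility of the Search

**Proposition 1.** ISSA returns only safe controls. It terminates if some grid point is safe, and in particular if the safe controls contain a ball.

*Proof.* Each call of AdamBA is finite because $\mathcal U$ is bounded, and it can return only a safe point. In Phase 2, $(u^r+3u^a)/4\in\mathcal U$ is the second point of the forward ray and the first point of the backward ray. If it is safe, the forward call succeeds. If it is unsafe, the backward call succeeds. ∎

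### 5.2 Proof of Theorem 1

Suppose $\phi\ge0$. Then $d^n\le\sigma+d_{\min}^n+kv_{\max}$, so (2) gives $nd^{n-1}v+ka_{\min}\le0$. By (1),

$$\dot\phi=(nd^{n-1}v+ka)\cos\alpha-kvw\sin\alpha .$$

Thus $(a_{\min},0)$ is safe if $\cos\alpha>0$, and $(a_{\max},0)$ is safe otherwise.

Under the additional hypotheses, these choices give $\dot\phi<0$ unless $\cos\alpha=0$. In that case either $v=0$ and every control is safe, or any $w$ with $w\sin\alpha>0$ gives $\dot\phi<0$. By continuity the safe controls contain a ball, so ISSA terminates.

For invariance, let $g$ be absolutely continuous with $g(0)\le0$ and $\dot g\le0$ almost everywhere on $\{g>0\}$. Then $g$ is never positive, as one sees by integrating from its last zero. Apply this first to $g=\phi_i$. Then apply it to $g=d_{\min}-d_i$, since $\phi_i\le0$ and $d_i<d_{\min}$ imply $k\dot d_i>\sigma$. ∎

## 6 The Algorithm for Non-Negligible Sampling Time

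### 6.1 Assumption and Safety Index Design Rule

Write

$$A=\min\{-a_{\min},a_{\max}\},\qquad a_m=\max\{-a_{\min},a_{\max}\},$$
$$\omega=\min\{-w_{\min},w_{\max}\},\qquad w_m=\max\{-w_{\min},w_{\max}\}.$$

Let $\Delta_\phi$ bound the change of each $\phi_i$ in one step. Call obstacle $i$ *critical* if $\phi_i\ge-\Delta_\phi$.

**Assumption 3 (Discrete Time).**

1. $\dfrac{a_{\min}}2+\dfrac{v_{\max}}{4h}>(a_m+v_{\max}w_m)\left(\dfrac{-a_{\min}}{v_{\max}}+w_m\right)h$.
2. The pair $(a,w)$ is constant during each step.
3. At each state, at most one obstacle is critical.

The right side of the first condition is at least $v_{\max}w_m^2h\ge0$. We use that condition only through the resulting bounds

$$|a_{\min}|\,h<\frac{v_{\max}}2,\qquad w_mh<\frac12<\frac\pi6. \tag{3}$$

Let $L\ge0$ be the largest decrease of a distance in one step, which is $\max\{0,-\dot d^*_{\min}dt\}$ in the notation of [1]. The design rule takes $n=1$, a constant $\eta_0>0$, and

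$$\sigma>L,\qquad kAh\ge\eta_0+v_{\max}h. \tag{4}$$

Put $\eta=\eta_0|\cos\alpha|$, where $\alpha$ refers to an obstacle of largest index. The set of safe controls is

$$\mathcal U_S^D(x)=\{u:\phi(f(x,u))\le\max\{\phi(x)-\eta,\,0\}\}. \tag{5}$$

### 6.2 Convergence Trigger

The trigger has a turning rate $w_{\rm trig}$. We allow any value with

$$0<w_{\rm trig}<2\omega. \tag{6}$$

This includes every rate available in both directions, such as the one produced in [1, Lemma 9]. For symmetric steering limits it includes the maximal rate $w_m$.

Let $\Delta_{\min}$ be the infimum of $|\cos(\alpha+wh)-\cos\alpha|$ over $|\cos\alpha|\le\sqrt3/2$ and admissible $w$ with $|w|\ge w_{\rm trig}/2$. Put $c=\min\{\sqrt3/2,\Delta_{\min}/2\}$. By (3),

$$|\cos\alpha|\le\sqrt3/2\quad\Longrightarrow\quad \sin(\alpha+ws)\text{ has the sign of }\sin\alpha\text{ for }0\le s\le h. \tag{7}$$

So $\Delta_{\min}$ is the minimum of a positive continuous function on a compact set, and $c>0$.

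A state is *triggered* if $\phi>0$ and $|\cos\alpha|<c$. At such a state, CTrigger replaces the output of ISSA by a safe control that passes the applicable test:

- **(T1)** $a\ge A/2$, if $v<v_{\max}/2$ and $\cos\alpha<0$;
- **(T2)** $a\le-A/2$, if $v<v_{\max}/2$ and $\cos\alpha\ge0$;
- **(T3)** $|w|\ge w_{\rm trig}/2$, if $v\ge v_{\max}/2$.

There are two descriptions in [1] of how this control is chosen, and we treat both. The *straight trigger* takes any such control, subject to $w=0$ in (T1) and (T2). This is the case analyzed in the proof of [1, Proposition 4], where it is written $w\to0$. The *random trigger* draws independent uniform samples from $\mathcal U$ and takes the first acceptable one. This is how we read the uniform sampling in [1, Algorithm 3].

## 7 Theoretical Results for Non-Negligible Sampling Time

Define

$$\gamma=\frac{h(\sigma-L)}k,\qquad N=\left\lceil\frac{d_{\min}}\gamma\right\rceil,\qquad M=\left\lceil\frac{v_{\max}}{Ah}\right\rceil,\qquad \Phi=\max\{\phi(x_0),0\}.$$

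Let $T$ be the first time at which $x_t\notin\mathcal X\setminus\mathcal S$. For a trajectory that stays in $\mathcal X$, this is the time at which it enters $\mathcal S$.

**Theorem 2 (Forward Invariance and Finite Time Convergence).** Let Assumptions 1 and 3, the design rule (4), and (6) hold. Then the controls sought by ISSA and by either trigger exist at every state of $\mathcal X$, and $\mathcal S$ is forward invariant along every resulting trajectory in $\mathcal X$. Moreover, for any nominal policy:

**(a)** With the straight trigger, $T\le(M+2)\lceil\Phi/(\eta_0c)\rceil+N$.

**(b)** With the random trigger and a regular black box, $\mathbb E\,T\le\lceil\Phi/\delta\rceil/p+N$, where $\delta,p>0$ do not depend on $x_0$ or the policy. In particular, $T$ is finite almost surely.

For a regular black box, every call of ISSA terminates, and every call of the random trigger terminates almost surely.

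We show that safe controls exist in Section 7.1, and that $\phi$ becomes nonpositive in Section 7.2. Section 7.3 passes from $\phi$ to the distance.

### 7.1 Feasibility of the Safety Index

**Proposition 2 (Existence of Safe Controls).** Under the hypotheses of Theorem 2, every state has a safe control. At a triggered state, some safe control passes the applicable test, with $w=0$ in (T1) and (T2). For a regular black box, $\mathcal U_S^D(x)$ contains a ball.

#### 7.1.1 Preliminary Results

Fix an obstacle. Its index is $\sigma+d_{\min}-d+kv\cos\alpha$. By (1), one step changes it by exactly

$$G(a,w)=\int_0^h(v+as)\cos(\alpha+ws)\,ds+k\big[(v+ah)\cos(\alpha+wh)-v\cos\alpha\big]. \tag{8}$$

**Lemma 1 (Descent).** Let $0\le v\le v_{\max}$ and $\eta=\eta_0|\cos\alpha|$. Let $e\in\{1,-1\}$ satisfy $e\cos\alpha\le0$.

1. $G(eA,0)\le-\eta$.
2. Some $(a,w)\in W$ with $ea>A/2$ has $G(a,w)<-\eta$.
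3. If $v\ge v_{\max}/2$ and $|\cos\alpha|\le\sqrt3/2$, some $(a,w)\in W$ with $|w|=\omega$ has $G(a,w)<-\eta$.

*Proof.* By (8) and (4),

$$G(eA,0)=vh\cos\alpha-A\left(kh+\tfrac{h^2}2\right)|\cos\alpha|\le-\left(\eta_0+\tfrac{Ah^2}2\right)|\cos\alpha|.$$

This proves part 1, and also part 2 when $\cos\alpha\ne0$.

If $\cos\alpha=0$, then $G(a,0)=0=\eta$ for every $a$, and

$$\partial_wG(a,0)=-\sin\alpha\left[v\left(\tfrac{h^2}2+kh\right)+a\left(\tfrac{h^3}3+kh^2\right)\right]$$

vanishes for only one value of $a$. Choose any other $a$ with $A/2<ea\le A$. A small $w$ of the appropriate sign then gives $G<0$, which completes part 2.

For part 3, take $a=eA$, and take $w=\pm\omega$ with the sign of $\sin\alpha$. For $0<s\le h$, we have $v+as>0$ by (3) and $\cos(\alpha+ws)<\cos\alpha$ by (7). Hence (8) gives $G(eA,w)<G(eA,0)\le-\eta$. ∎

#### 7.1.2 Proof of Proposition 2

A noncritical obstacle has negative index after any step. If no obstacle is critical, every control is therefore safe. Otherwise the unique critical obstacle has the largest index, and any control with $G\le-\eta$ for that obstacle is safe.

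Part 1 of Lemma 1 supplies such a control with $w=0$. It passes (T1) for $e=1$ and (T2) for $e=-1$. Part 3 supplies one that passes (T3), since $\omega>w_{\rm trig}/2$. For a regular black box, the strict inequality in part 2 holds on a nonempty relatively open subset of $\mathcal U$, and such a set contains a ball. ∎

### 7.2 Convergence of the Safety Index

Let $\tau$ be the first time at which $\phi(x_t)\le0$ or $x_t\notin\mathcal X$.

**Proposition 3 (Convergence to $\mathcal X_S^D$).** In the two cases of Theorem 2, respectively:

**(a)** $\tau\le(M+2)\lceil\Phi/(\eta_0c)\rceil$.

**(b)** The trigger terminates almost surely, and $\mathbb E\,\tau\le\lceil\Phi/\delta\rceil/p$.

*Proof.* Call step $t$ *$\delta$-good* if $\phi(x_{t+1})\le\max\{\phi(x_t)-\delta,0\}$. By (5), $\phi$ does not increase before time $\tau$, so $\lceil\Phi/\delta\rceil$ such steps make it nonpositive. Every untriggered step before $\tau$ is $\eta_0c$-good.

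(a) Before $\tau$ the critical obstacle does not change, because a noncritical one cannot reach a positive index in one step. Suppose that $M+2$ consecutive steps before $\tau$ are triggered. A (T3) step changes $\cos\alpha$ by at least $2c$, so the next step is untriggered. The first $M+1$ steps therefore start with $v\in[0,v_{\max}/2)$ and have $w=0$. They share the same $\alpha$, and hence the same sign of $a$. The first $M$ of them then change $v$ by at least $MAh/2\ge v_{\max}/2$, a contradiction. So every block of $M+2$ steps before $\tau$ contains an $\eta_0c$-good step.

(b) Fix an obstacle and a test. Let $K\subseteq\mathcal X$ be the compact set given by $\cos\alpha\le0$ for (T1), by $\cos\alpha\ge0$ for (T2), and by the hypotheses of Lemma 1(3) for (T3).

At each $x\in K$, Lemma 1 gives a control that passes the test strictly and has $G+\eta<0$. By continuity, there are a neighborhood of $x$, a ball in $\mathcal U$, and a number $\delta>0$ such that the test and the inequality $G+\eta\le-\delta$ hold on their product. Cover $K$ by finitely many of these neighborhoods. Over all obstacles and tests, let $p$ be the least fraction of the volume of $\mathcal U$ occupied by a chosen ball. Let $\delta$ be the least of $\eta_0c$ and the chosen numbers.

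At a triggered state, each sample is thus acceptable and $\delta$-good with probability at least $p$, so the trigger terminates almost surely. Considering only the first sample shows that every step before $\tau$ is $\delta$-good with conditional probability at least $p$. Summing over steps,

$$p\,\mathbb E\,\tau\le\mathbb E\,\#\{t<\tau:\text{step }t\text{ is }\delta\text{-good}\}\le\lceil\Phi/\delta\rceil. \qquad ∎$$

### 7.3 Proof of Theorem 2

#### 7.3.1 Preliminary Results

**Lemma 2 (Distance).** If consecutive states $x_t,x_{t+1}\in\mathcal X$ both have $\phi\le0$, then for every obstacle

$$d_{t+1}\ge\min\{d_{\min},\,d_t+\gamma\}.$$

*Proof.* Suppose $d_{t+1}<d_{\min}$. Then $d<d_{\min}+L$ at both ends of the step. Since $\phi\le0$, it follows that $\dot d>(\sigma-L)/k>0$ at both ends.

As $v\ge0$, both factors of $\dot d=v\cdot(-\cos\alpha)$ are positive at both ends. They remain positive in between, because $v$ is affine in time and $\alpha$ moves by less than $\pi$. Both factors are then concave in time, so $\log\dot d$ is concave, and $\dot d$ is smallest at an endpoint. Integrating gives $d_{t+1}-d_t\ge h(\sigma-L)/k=\gamma$. ∎

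#### 7.3.2 Completion of the Proof

Existence of the controls and termination of the searches follow from Propositions 1, 2 and 3(b).

Every applied control satisfies (5), so once $\phi(x_t)\le0$, the index stays nonpositive. From then on, while the trajectory is in $\mathcal X$, Lemma 2 and induction give

$$d_{t+m}\ge\min\{d_{\min},\,d_t+m\gamma\}\qquad(m\ge0)$$

for every obstacle. If $x_t\in\mathcal S$, the right side equals $d_{\min}$ for all $m$, which is forward invariance. In any case it equals $d_{\min}$ for $m\ge N$. Hence $T\le\tau+N$, and Proposition 3 gives (a) and (b). ∎

## 8 Toy Problems

This section answers three questions about the hypotheses.

- **Q1:** May the trigger return any safe control that passes its test?
- **Q2:** Can the speed bounds be enforced instead of assumed?
- **Q3:** Can the conditions on $w_{\rm trig}$ and $n$ be dropped?

For Q1 and Q2, take one obstacle, $u=(a,w)\in[-1,1]\times[-0.1,0.1]$, and

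$$h=1,\quad v_{\max}=10,\quad \eta_0=w_{\rm trig}=0.1,\quad k=\sigma=11,\quad d_{\min}=2.$$

The sampling-time condition reads $2>0.4$. Also $L\le10.5$, so (4) and (6) hold.

### 8.1 An Arbitrary Trigger Need Not Converge

Let $\theta_j=2^{-j}\min\{c,0.1\}$. Start at $d=1$, $v=0$, $\alpha=\pi/2+\theta_0$. Apply $(1,-\theta_j)$ at time $2j$ and $(-1,\theta_{j+1})$ at time $2j+1$. Then $(v,\alpha)$ evolves as

$$(0,\ \pi/2+\theta_j)\ \longrightarrow\ (1,\ \pi/2)\ \longrightarrow\ (0,\ \pi/2+\theta_{j+1}).$$

At all these states $\phi=13-d$. The two steps increase $d$ by $I(\theta_j)$ and $I(\theta_{j+1})$, where

$$I(\theta)=\int_0^1(1-s)\sin(\theta s)\,ds,\qquad \frac{\sin\theta}6\le I(\theta)\le\frac\theta6 .$$

The required decreases of $\phi$ are $0.1\sin\theta_j$ and $0$, so both controls are safe. They pass (T1) and (T2), respectively. However, the total increase of $d$ is at most $\theta_0/2\le0.05$. The trajectory respects the speed bounds, is triggered at every step, and never enters $\mathcal X_S$.

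The tests alone therefore do not imply convergence. Nor do they imply property (P1) of [1], which says that the speed reaches $v_{\max}/2$. Scanning a fixed grid does not help in general, since Assumption 1 allows a state-dependent map $u\mapsto(a,w)$ that sends the first grid point to the pairs above.

### 8.2 The Speed Bounds Are a Hypothesis

At $d=1$, $v=0$, $\alpha=0$, any control that keeps $v\ge0$ has $a\ge0$. Then (8) gives $G\ge0>-\eta$, so the control is unsafe. Feasibility thus fails if only controls respecting the speed bounds are admitted. The proof in [1] uses $a=a_{\min}$ at this state, as does ours. Neither proof shows that the trajectory stays in $\mathcal X$.

### 8.3 The Turning Rate and the Exponent

Consider a state with $\alpha=\pi/2$, $v\ge v_{\max}/2$ and $\phi>0$. By (3) and (8), every $w<0$ gives $G>0$. So (T3) has no safe solution if $w_{\rm trig}>2w_{\max}$, and the same holds at $\alpha=-\pi/2$ if $w_{\rm trig}>-2w_{\min}$. If instead $w_{\rm trig}=0$, the trigger never acts, and the nominal pair $(0,0)$ keeps $\phi$ constant forever. Thus (6) is necessary in general, apart from its upper endpoint.

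Finally, let $n<1$ and let (2) hold with equality. At a state with $\phi=0$, $v=v_{\max}$ and $\cos\alpha=1/2$, we have $nd^{n-1}v+ka_{\min}>0$. If $w_m$ is small, every control then gives $\dot\phi>0$, so Theorem 1 fails for this exponent.

## 9 Conclusion and Future Work

Along trajectories that respect the state bounds, and with a turning rate satisfying (6), the discrete-time guarantee of ISSA follows from the exact increment (8) and the distance inequality of Lemma 2. Convergence is certain for the straight trigger, and almost sure for the random trigger on a regular black box.

Two directions remain open here. One is a design rule under which the speed bounds can be enforced, for which the state-dependent control limits of [4] are a natural setting. The other is to allow several critical obstacles at once.
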